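\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathsf A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\begin{document}

\title{A dimension-free gap above the Shannon bound\\ in R\'enyi uncertainty relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the best constant, valid in every dimension, in position--momentum uncertainty relations for R\'enyi entropy powers with non-conjugated indices. When both indices are less than one, monotonicity gives the Shannon constant $e\pi$. We prove that it can be replaced by a strictly larger constant depending only on the indices, for all wavefunctions in all dimensions. The gain is not explicit. In particular, the best known bound for $\|\Psi\|_2^2/(\|\Psi\|_1\|\widehat\Psi\|_1)$ improves by an exponential factor. We also prove that, in large dimension $d$, no state is concentrated at a fixed exponential rate on arbitrary sets of positions and momenta whose volume product is $(e\pi+o(1))^d$. When one index is at least one, we show that the bound of Zozor, Portesi and Vignat is the best dimension-free constant.

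\medskip\noindent{\it Key words:} entropic uncertainty relation, R\'enyi entropy, non-conjugated indices, high dimension
\end{abstract}

\section{Introduction}

Entropic uncertainty relations bound from below the joint spread of a wavefunction and its Fourier transform. For R\'enyi entropies, the sharp bounds are known on a curve of conjugated indices. Zozor, Portesi and Vignat \cite{ZPV} extended them to the region below this curve by monotonicity, and left open whether the extended bounds are sharp. Their bounds do not depend on the dimension.

We determine where monotonicity gives the best dimension-free constant. It does so when one index is at least one. When both are less than one it does not: every state then exceeds the Shannon bound by a fixed amount per degree of freedom. No symmetry, moment or localization hypothesis is needed. We do not find the optimal constant in this region.

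Section \ref{sec:prev} fixes the notation and reviews earlier work. Section \ref{sec:res} states the results and outlines the argument, and Section \ref{sec:concl} lists what remains open. The proofs are in the appendices.

\section{Previous results}\label{sec:prev}

Let $\Psi\in L^2(\R^d)$ be a unit vector and $\widehat\Psi(\xi)=(2\pi)^{-d/2}\int\Psi(x)e^{-ix\cdot\xi}dx$. The position $X$ and the momentum $P$ have densities $\rho=|\Psi|^2$ and $\sigma=|\widehat\Psi|^2$. We put
\[
H_\alpha(X)=\frac1{1-\alpha}\ln\int\rho^\alpha,\qquad N_\alpha(X)=e^{H_\alpha(X)/d},
\]
with the usual limits at $\alpha=0$ and at $\alpha=1$, where $H_1=H$ is the Shannon entropy. The quantity of interest is
\[
B^*_{\alpha,\beta}=\inf_{d\ge1}\ \inf_\Psi\ N_\alpha(X)N_\beta(P),
\]
the infimum being over states with finite entropies.

For $1/r=(1+\vartheta)/2$, $0\le\vartheta\le1$, and $1/r+1/r'=1$, Beckner's inequality \cite{Bec} reads
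\begin{equation}\label{beck}
\|\hat u\|_{r'}\le\A_\vartheta^d\|u\|_r,\qquad
\A_\vartheta=(2\pi)^{-\vartheta/2}\Big(\frac{r^{1/r}}{r'^{1/r'}}\Big)^{1/2}=(e\pi)^{-\vartheta/2}e^{O(\vartheta^3)} .
\end{equation}
Equality holds for real centered Gaussians. With $\tilde\alpha=\alpha/(2\alpha-1)$, it gives \cite{BM,Bia,ZV}
\[
B^*_{\alpha,\tilde\alpha}=B(\alpha):=\pi\,\alpha^{\frac1{2(\alpha-1)}}\tilde\alpha^{\frac1{2(\tilde\alpha-1)}},\qquad B(1)=e\pi .
\]
Since $N_\beta$ is non-increasing in $\beta$, one has $B^*_{\alpha,\beta}\ge B(\alpha)$ for $\beta\le\tilde\alpha$, while $B^*_{\alpha,\beta}=0$ above the curve \cite{ZPV}. On the square $[0,1)^2$, the best that monotonicity gives is $B^*_{\alpha,\beta}\ge e\pi$.

The closest work concerns $\alpha=\beta=\frac12$. With the kernel $e^{-2\pi ix\cdot\xi}$, let $w_d$ be the supremum of $\|f\|_2^2/(\|f\|_1\|\hat f\|_1)$. Edwin \cite{Ed1} proved $w_d\le(2/e)^{d/2}$, which is the bound $e\pi$, and applied it to sign uncertainty. In \cite{Ed2} he found the growth rate $\sqrt2\,e^{-2G/\pi}$ for \emph{radial} functions, where $G$ is Catalan's constant. For general functions, $(2/e)^{d/2}$ remained the best bound there. Christ's stability theorem \cite{Chr} for (\ref{beck}) concerns a fixed dimension and a small deficit, whereas our deficits are only $o(d)$.

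For sets $S,\Sigma$ of finite measure, Amrein and Berthier \cite{AB} proved
\begin{equation}\label{ab}
\|\Psi\|_2^2\le C\Big(\int_{S^c}|\Psi|^2+\int_{\Sigma^c}|\widehat\Psi|^2\Big).
\end{equation}
The estimates of Nazarov and Jaming \cite{Naz,Jam} for $C$ involve constants depending on $d$ and, for arbitrary sets, a power of $|S||\Sigma|$ in the exponent.

\section{Dimension-free relations for non-conjugated indices}\label{sec:res}

\subsection{Both indices less than one}

\begin{result}\label{r1}
For all $\alpha,\beta\in[0,1)$, one has $B^*_{\alpha,\beta}>e\pi$. That is, there is $\epsilon(\alpha,\beta)>0$ such that $N_\alpha(X)N_\beta(P)\ge e\pi+\epsilon(\alpha,\beta)$ for every state in every dimension.
\end{result}

As $w_d^{1/d}\le(2\pi/B^*_{1/2,1/2})^{1/2}$, it follows that $\sup_dw_d^{1/d}<\sqrt{2/e}$. The same mechanism bounds the constant in (\ref{ab}).

\begin{result}\label{r2}
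For every $\kappa>0$ there are $\epsilon>0$ and $d_0$ such that (\ref{ab}) holds with $C=e^{\kappa d}$ whenever $d\ge d_0$ and the measurable sets $S,\Sigma\subset\R^d$ have finite measure with $|S||\Sigma|\le(e\pi+\epsilon)^d$.
\end{result}

The number $e\pi$ cannot be increased. Indeed, a Gaussian has exponentially small mass outside two suitable balls of volume product $V^d$, for any $V>e\pi$. Both results follow from one statement about tails.

\begin{result}\label{r3}
For every $k\in(0,1]$ there are $\epsilon>0$ and $d_0$ with the following property. If $d\ge d_0$ and, for all $0\le t\le kd$,
\begin{equation}\label{tail}
\int_{\{\rho<e^{-h-t}\}}\rho\le2e^{-kt},\qquad\int_{\{\sigma<e^{-h'-t}\}}\sigma\le2e^{-kt},
\end{equation}
then $h+h'\ge d(\ln e\pi+\epsilon)$.
\end{result}

By Markov's inequality, (\ref{tail}) holds with $h=H_\alpha(X)$, $h'=H_\beta(P)$ and $k=1-\max(\alpha,\beta)$. Applying Result \ref{r3} to a large tensor power of $\Psi$ gives Result \ref{r1}. If (\ref{ab}) fails with $C=e^{\kappa d}$, then (\ref{tail}) holds with $h=\ln|S|$, $h'=\ln|\Sigma|$ and $k=\min(\kappa,1)$. This gives Result \ref{r2}.

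Result \ref{r3} is proved by contradiction in Appendices \ref{app:main} and \ref{app:rig}. A nearly extremal state need not be localized: it may be comb-like in some directions, or a superposition of packets of very different shapes. The proof has four steps.
\begin{enumerate}
\item An extremal choice selects a branch of the state, and linear coordinates adapted to it.
\item On this branch, no quantum estimator beats the classical one at recovering $X$ from a weak measurement.
\item This forces the Gaussian law of decay for the estimation error, so the state correlates with a Gaussian packet.
\item A subharmonicity argument shows that such a correlation is incompatible with (\ref{tail}).
\end{enumerate}
We borrow stochastic localization from Eldan \cite{Eld}, the quantum mean-square estimator from Personick \cite{Per}, and the quantum de Bruijn identity from K\"onig and Smith \cite{KS}. The last step adapts the use of harmonic measure on a strip in \cite{Ed2}, where it is attributed to OpenAI's work on sign uncertainty.

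\subsection{One index at least one}

\begin{result}\label{r4}
If $\alpha\ge1$ and $0\le\beta\le\tilde\alpha$, then $B^*_{\alpha,\beta}=B^*_{\beta,\alpha}=B(\alpha)$.
\end{result}

The short proof is in Appendix \ref{app:out}.

\section{Conclusions}\label{sec:concl}

Below the curve of conjugated indices, monotonicity gives the best dimension-free constant exactly when $\max(\alpha,\beta)\ge1$. In the remaining square our argument passes to limits, so it yields no numerical value for the gain. At $\alpha=\beta=\frac12$, Result \ref{r1} and \cite{Ed2} give
\[
e\pi<B^*_{1/2,1/2}\le\pi e^{4G/\pi}.
\]
Whether radial functions give the true rate, as asked in \cite{Ed2}, remains open.

\appendix

\section{Proof of Result \ref{r3}}\label{app:main}

\subsection{Conventions}

Suppose that the result fails for some $k$. Then there is a sequence of dimensions $d\to\infty$ and of states $f$ satisfying (\ref{tail}) with $h+h'\le d\ln e\pi+o(d)$. We replace $f$ by a unit vector in $C_c^\infty$ at distance at most $e^{-d}$. After adding $\ln4$ to $h$ and $h'$, (\ref{tail}) still holds with $6$ in place of $2$.

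Choose $\theta\to0$ so slowly that $h+h'\le d\ln e\pi+\theta^3d$ and $\theta^3d/\ln d\to\infty$. We pass to subsequences freely, and inequalities are meant far enough along the sequence. The letters $K$ and $c_0$ denote large and small constants that do not vary along it. Three further constants, $\ell$, $\epsilon$ and $\eta=\epsilon^2$, are fixed in \S\ref{s:end}.

Let $\gamma_V$ be the centered Gaussian density with covariance $V$. Let $\kappa_V$ be the probability density proportional to $\exp(-\sqrt d\,|V^{-1/2}x|)$. A scalar $c$ in place of a matrix stands for $cI$. We have
\begin{equation}\label{kap}
\gamma_V\le K\kappa_V,\qquad\kappa_c*\gamma_{c'}\le\sqrt e\,(1+c'/c)\,\kappa_{c+c'} .
\end{equation}
The first bound is Stirling's formula. For the second, write $\kappa_c=\int\gamma_{cs}\,p(s)\,ds$ with $p(s)\propto s^{(d-1)/2}e^{-ds/2}$. Then substitute $s'=(cs+c')/(c+c')$, which lies between $s$ and $1$.

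For a positive definite matrix $C$, put $a_C=\rho*\kappa_{C^{-1}}$, $b_C=\sigma*\kappa_{C/4}$ and
\begin{align*}
j_C&=-\ln a_C-H(\gamma_{C^{-1}}),&\iota_C&=j_C*\gamma_{C^{-1}},\\
j'_C&=-\ln b_C-h',&\iota'_C&=j'_C*\gamma_{C/4}.
\end{align*}
The function $j_C$ is $\sqrt d$-Lipschitz for the norm $|C^{1/2}\cdot|$. Hence, for $Z\sim\gamma_{C^{-1}}$ and every $x$,
\begin{equation}\label{conc}
\PP\big(|j_C(x+Z)-\iota_C(x)|>t\big)\le2e^{-t^2/2d}.
\end{equation}
The same holds for $j'_C$ with $Z\sim\gamma_{C/4}$.

For a window $g$, let $W_u(y,\cdot)$ be the Fourier transform of $u\,g(\cdot-y)$. Then $|W_u(\cdot,\xi)|$ is also the modulus of the inverse transform of $\hat u\,\hat g(\cdot-\xi)$. In mixed norms, the norm written last is taken first.

\subsection{Matching position and momentum}

Take $g=\gamma_{C^{-1}}^{1/2}$, so that $|\hat g|^2=\gamma_{C/4}$ and $H(\gamma_{C^{-1}})+H(\gamma_{C/4})=d\ln e\pi$.

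\begin{lemma}\label{l:match}
Let $|u|\le|f|$, $|\hat v|\le|\hat f|$ and $\theta^2d\le t\le c_0d$. Uniformly in $C$,
\[
\iint_{|j_C(y)-j'_C(\xi)|\ge t}|W_uW_v|\le Ke^{-c_0t^2/d}.
\]
Suppose moreover that the values of $\iota_C$ on $\{u\ne0\}$ and of $\iota'_C$ on $\{\hat v\ne0\}$ lie on opposite sides of an interval of length $t$. Then $|\langle u,v\rangle|\le Ke^{-c_0t^2/d}$.
\end{lemma}

\begin{proof}
At a cost $Ke^{-kt/8}$, we may assume that $\rho\ge e^{-h-t/4}$ where $u\neq0$, and $\sigma\ge e^{-h'-t/4}$ where $\hat v\ne0$. Write $g_y=g(\cdot-y)$. By H\"older's inequality, (\ref{beck}) and H\"older's inequality again,
\[
\int|W_u(y,\xi)|^2b_C(\xi)^\vartheta d\xi\le\A_\vartheta^{2d}\|ug_y\|_r^2\le\A_\vartheta^{2d}\,(Ka_C(y))^\vartheta\int|u|^2\rho^{-\vartheta}g_y^{2(1-\vartheta)} .
\]
Divide by $a_C^\vartheta$ and integrate in $y$. Since $\ln\int\gamma^{1-\vartheta}=\vartheta H(\gamma)+O(\vartheta^2d)$ for a Gaussian density $\gamma$,
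\[
\iint|W_u|^2e^{\vartheta(j_C-j'_C)}\le K\exp(\vartheta t/2+K\vartheta^2d).
\]
The same computation on the Fourier side gives this bound for $\iint|W_v|^2e^{\vartheta(j'_C-j_C)}$. Take $\vartheta=t/(4Kd)$ and use the Markov and Cauchy--Schwarz inequalities.

For the second claim, $\langle u,v\rangle=\iint W_u\overline{W_v}$. The $y$-marginal of $|W_u|^2$ is $|u|^2*\gamma_{C^{-1}}$, and the $\xi$-marginal of $|W_v|^2$ is $|\hat v|^2*\gamma_{C/4}$. Apply (\ref{conc}) and the first claim with $t/3$.
\end{proof}

\subsection{Choice of a branch and of coordinates}

In this subsection $1/r=(1+\theta)/2$, and constants depend only on $k$ unless a subscript says otherwise. Consider pairs of functions
\[
0\le\phi\le1_{\{\rho\ge e^{-h-\theta^3d}\}},\qquad0\le\chi\le1_{\{\sigma\ge e^{-h'-\theta^3d}\}} .
\]
Put $\mathcal B(\phi,\chi)=\re\langle\phi f,\chi(P)f\rangle$ and $\rho(\phi)=\int\phi\rho$. For $\vartheta\in\{\theta,2\theta\}$, (\ref{beck}) gives
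\begin{equation}\label{bb}
\mathcal B(\phi,\chi)\le e^{K\theta^3d}\big(\rho(\phi)\sigma(\chi)\big)^{(1+\vartheta)/2}.
\end{equation}

We choose $(\phi,\chi)$ to maximize $\mathcal B(\phi,\chi)/(\rho(\phi)\sigma(\chi))^{1/r}$. The two indicators show that the supremum exceeds $\frac12$. By (\ref{bb}) with $\vartheta=2\theta$, any pair with ratio at least $\frac12$ has $\rho(\phi)\sigma(\chi)\ge e^{-K\theta^2d}$. The kernel of $\mathcal B$ is integrable, so weak-$*$ compactness gives a maximizer. For it, $\mathcal B(\phi,\chi)\ge e^{-K\theta^2d}$.

Let $\nu\propto\phi\rho$ and $\nu'\propto\chi\sigma$ be probability measures. For $0\le a,b\le1$, put $\T(a,b)=\mathcal B(a\phi,b\chi)/\mathcal B(\phi,\chi)$. Maximality, applied also to $1-a$ and $1-b$, gives
\begin{equation}\label{T}
\T(a,b)\le(\nu(a)\nu'(b))^{1/r},\qquad\T(a,1)\ge\tfrac12\nu(a),\qquad\T(1,b)\ge\tfrac12\nu'(b).
\end{equation}

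Fix $M\ge1$ and let $t_M=K_M\theta d$ with $K_M$ large. If $a$ vanishes off $\{\iota_C\le s\}$ and $\nu(a)\ge e^{-M\theta^2d}$, then Lemma \ref{l:match} gives
\begin{equation}\label{T2}
\T\big(a,1_{\{\iota'_C\le s+t_M\}}\big)\ge\tfrac14\nu(a).
\end{equation}
Put $n_C(s)=-\ln\nu\{\iota_C\le s\}$ and $n'_C(s)=-\ln\nu'\{\iota'_C\le s\}$. From (\ref{T}) and (\ref{T2}),
\begin{equation}\label{exp}
n_C(s)\le M\theta^2d\quad\Longrightarrow\quad n'_C(s+t_M)\le(1-\theta)\,n_C(s)+3,
\end{equation}
and likewise with $n$ and $n'$ exchanged. Iterating $O(\ln(2M)/\theta)$ times shows that
\[
\min(n_C(s),n'_C(s))\le M\theta^2d\quad\Longrightarrow\quad n_C(s+K_Md)\le\theta^2d,
\]
with a new constant $K_M$.

Now consider the infimum of $s-\frac\eta2\ln\det C$ over all $(C,s)$ with $n_C(s)\le\theta^2d$. It is finite. Indeed, $\mu=\nu(\cdot\,|\,\iota_C\le s)$ is bounded by a multiple of $\gamma_I$ that depends only on $f$ and $\theta$. So, up to an additive constant of the same kind,
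\[
s\ge H(\mu*\gamma_{C^{-1}})-H(\gamma_{C^{-1}})\ge\tfrac12\ln\det(I+C).
\]
Choose $(C,s)$ within $d$ of the infimum. A linear change of coordinates preserves (\ref{tail}) and $h+h'$, so we may assume that $C=I$. From now on $s$ denotes this level. For every $M$ and every matrix $C$, with $s_C=s+\frac\eta2\ln\det C-K_Md$, we obtain
\begin{equation}\label{star}
\nu\{\iota_C\le s_C\}\le e^{-M\theta^2d},\qquad\nu'\{\iota'_C\le s_C\}\le e^{-M\theta^2d}.
\end{equation}

Let $n_i$ be $n_I(s+it_3)$ for even $i$ and $n'_I(s+it_3)$ for odd $i$. By (\ref{exp}), $0\le n_i\le2\theta^2d$ and $n_{i+1}\le n_i+3$. Some even $i\le2/\theta+2$ has $n_i-n_{i+2}\le\theta^3d$. For this $i$, put
\[
A=\{\iota_I\le s+it_3\},\qquad B=\{\iota'_I\le s+(i+1)t_3\}.
\]
Both thresholds are at most $s+Kd$, and
\begin{equation}\label{AB}
\nu(A),\ \nu'(B)\ge e^{-2\theta^2d},\qquad\nu'(B)\le e^{2\theta^3d}\nu(A).
\end{equation}

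The next lemma says that a noisy observation rarely confines $X$ to a thin ellipsoid.

\begin{lemma}\label{l:thin}
There is $K_0$ with the following property. For $y$ in a set $E$, let $\mathcal E(y)=\{x:|G(y)^{1/2}(x-z(y))|^2\le4d\}$ be a measurable family of ellipsoids, with $G(y)\ge I$ and $\eta\ln\det G(y)\ge K_0d$. Let $X\sim\nu(\cdot|A)$ and $Y=X+Z$, with $Z\sim\gamma_I$ independent. Then
\[
\PP\big(Y\in E,\ X\in\mathcal E(Y)\big)\le e^{-\theta^3d}.
\]
\end{lemma}

\begin{proof}
Suppose not, and let $p(x)$ be the probability of this event given $X=x$. By (\ref{T2}),
\begin{equation}\label{low}
\T(p1_A,1_B)\ge\tfrac14e^{-\theta^3d}\nu(A).
\end{equation}
Put $u=1_A\phi f$, $\hat v=1_B\chi\hat f$, $g_1=\gamma_I^{1/r}$ and $g_2=\gamma_I^{1/r'}$. Let $U(y,\cdot)$ be the Fourier transform of $1_E(y)1_{\mathcal E(y)}u\,g_1(\cdot-y)$, and $V(y,\cdot)$ that of $v\,g_2(\cdot-y)$. Then $\langle pu,v\rangle=\iint U\overline V$, and $\|U\|_2,\|V\|_2\le e^{o(d)}$. We split the $\xi$-integral into three parts.

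{\it First part.} The $\xi$-marginal of $|V|^2$ is $|\hat v|^2*|\hat g_2|^2$. All but $e^{-c_0d}$ of it lies within distance $\sqrt d$ of $B$. There $b_I\ge b_0:=e^{-h'-s-Kd}$, by the Lipschitz bound. So the set $\{b_I<b_0\}$ contributes at most $e^{-c_0d}$.

{\it Second part.} Write $G=G(y)$ and $E_1(y)=\{b_I\ge b_0,\ b_I*\gamma_G\le e^{-3d}b_0\}$. The indicator of $\mathcal E(y)$ is at most $e^{2d}\exp(-|G^{1/2}(x-z)|^2/2)$. On the Fourier side, this Gaussian acts by a kernel of modulus $\gamma_G$. By Schur's test, the Fourier transform from $L^2(\mathcal E(y))$ to $L^2(E_1(y))$ has squared norm at most
\[
e^{2d}\sup_{E_1(y)}1_{E_1(y)}*\gamma_G\le e^{-d}.
\]
So $E_1(y)$ also contributes at most $e^{-c_0d}$.

{\it Third part.} Let $E_2(y)$ be the rest. As $G\ge I$, we have $\kappa_{I/4}*\kappa_G\le2^d\kappa_G$, and so $b_I*\gamma_G\le K2^db_{4G}$. Hence $\iota'_{4G}\le s+Kd$ within distance $\sqrt d$ of $E_2(y)$. Given $M$, we can choose $K_0$ so that, by (\ref{star}), this neighborhood has $\nu'$-measure at most $e^{-M\theta^2d}$.

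Put
\[
w=1_B\chi\sigma\,e^{(1-r/2)(h'+\theta^3d)}\ge|\hat v|^r,\qquad n=w*|\hat g_2|^r .
\]
By (\ref{AB}), $E_2(y)$ carries a fraction at most $e^{-(M-3)\theta^2d}$ of $\int n$. By (\ref{beck}), $\|V(\cdot,\xi)\|_{r'}\le\A_\theta^dn(\xi)^{1/r}$. Since $1/r=1/r'+\theta$, H\"older's inequality in $\xi$ gives
\[
\|1_{E_2}V\|_{L^{r'}_yL^r_\xi}\le\|Vn^{-\theta}\|_{r'}\sup_y\Big(\int_{E_2(y)}n\Big)^\theta\le e^{-(M-3)\theta^3d}\,\|w\|_1^{1/r}.
\]
Here we used $\A_\theta^d\|\hat g_2\|_r=\|g_2\|_{r'}=1$. Also $\|U\|_{L^r_yL^{r'}_\xi}\le\A_\theta^d\|u\|_r$.

We multiply these two bounds, estimate as in (\ref{bb}), and divide by $\mathcal B(\phi,\chi)\ge\frac12(\rho(\phi)\sigma(\chi))^{1/r}$. With (\ref{AB}), this yields
\[
\T(p1_A,1_B)\le e^{(K-M)\theta^3d}\nu(A)+e^{-c_0d},
\]
where $K$ does not depend on $M$. For large $M$ this contradicts (\ref{low}).
\end{proof}

\subsection{Profiles and optimal estimation}

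Under $\PP$, let $X\sim\rho$ and $Y_c=X+B_c/c$, where $(B_c)$ is an independent Brownian motion. For fixed $c,c'$, the ratio $a_c(Y_{c'})/a_{c'}(Y_{c'})$ has mean at most $K$. By Markov's inequality and the Lipschitz bounds,
\begin{equation}\label{ui}
\frac{\iota_{c'}(X)-\iota_c(X)}d\quad\text{and}\quad\frac{j_{c'}(Y_{c'})-j_c(Y_c)}d\quad\text{are uniformly integrable}
\end{equation}
under any sequence of laws bounded by $e^{o(d)}\PP$.

We say that a sequence of probability measures $\mu\le e^{o(d)}\rho$ has \emph{profile} $\Lambda$ if $(\iota_c-s)/d\to\Lambda(c)$ in $\mu$-probability for every rational $c>0$. Suppose only that $(\iota_1-s)/d$ is tight. Then (\ref{ui}) and a diagonal pigeonhole argument give events of $\mu$-probability at least $1/d$ on which the conditional laws have a profile.

Let $\mu$ have a profile, and let $m(c)$ be the least mean-square error in estimating $X\sim\mu$ from $Y_c$. The mutual information $I(X;Y_c)$ has derivative $m(c)/2$ \cite{GSV}. It equals $\E_\mu\iota_c-D(\mu*\gamma_{1/c}\|a_c)$, and this relative entropy is $o(d)$. So $\Lambda$ extends to a concave function, and $m(c)/d\to2\Lambda'(c)$ almost everywhere.

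We now define the quantum analogue of $m$. Take unit vectors $e_x$ in a Hilbert space with $\langle e_x,e_{x'}\rangle=e^{-c|x-x'|^2/8}$, and put
\[
q(\mu,c)=\inf_W\int\sum_i\|(x_i-W_i)e_x\|^2\mu(dx).
\]
The infimum is over bounded self-adjoint $W_1,\dots,W_d$, which need not commute. It does not depend on the realization of the $e_x$, and it is non-increasing in $c$. Taking $e_x=\gamma_{1/c}^{1/2}(\cdot-x)$ and multiplication operators shows that $q\le m$.

Let $(\mathcal Vu)(x)=u(x)e_x$, so that $|\widehat{\mathcal Vu}|^2=|\hat u|^2*\gamma_{c/4}$. Let $\mathcal H=\sum_i(X_i-W_i)^2$. Write $J(w)=4\int|\nabla\sqrt w|^2$ for the Fisher information. For vector-valued $\Omega$, every density $w$ and every $\delta>0$,
\begin{equation}\label{hardy}
\langle\Omega,\mathcal H\Omega\rangle\ge\tfrac14J(|\widehat\Omega|^2),\qquad\tfrac14J(w)\ge\frac2\delta\int\Phi\,w ,
\end{equation}
where $\Phi=\ln b_c-\ln(b_c*\gamma_{\delta/4})*\gamma_{\delta/4}$. The first bound is the diamagnetic inequality. For the second, take independent $\Xi\sim w$ and $Z\sim\gamma_{\delta/4}$. De Bruijn's identity gives $I(Z;\Xi+Z)\le\delta J(w)/8$, and the variational formula for mutual information gives $I(Z;\Xi+Z)\ge\int\Phi w$. By the Lipschitz bound and (\ref{kap}),
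\begin{equation}\label{Phi}
|\Phi|\le Kd,\qquad\Phi\ge j'_{c+\delta}*\gamma_{\delta/4}-j'_c-K .
\end{equation}

\begin{lemma}\label{l:opt}
If $\mu$ has a profile, then $m(c)-q(\mu,c)=o(d)$ for almost every $c$.
\end{lemma}

\begin{proof}
Fix rational $c,\delta>0$ and put $\lambda=2(\Lambda(c+\delta)-\Lambda(c))/\delta$. It suffices to show that $q(\mu,c)\ge\lambda d-o(d)$. Suppose instead that some $W$ has error at most $(\lambda-2\omega_0)d$, with $\omega_0>0$ fixed. Then there is a set $A'$ with $\rho(A')\ge e^{-o(d)}$ on which the error is at most $(\lambda-\omega_0)d$, and on which $\iota_c,\iota_{c+\delta}$ are within $o(d)$ of $s+d\Lambda(c)$, $s+d\Lambda(c+\delta)$.

Let $B'$ be the set where $\iota'_c,\iota'_{c+\delta}$ are within $\omega d$ of these two values. Put $\Omega_t=e^{-t\mathcal H}\mathcal V1_{B'}(P)f$. The operator $\mathcal V^*e^{-\tau\mathcal H}\mathcal V$ is multiplication by a function with values in $[0,1]$. By Jensen's inequality, this function is at least $e^{-\tau(\lambda-\omega_0)d}$ on $A'$. Pairing $\Omega_\tau$ with $\mathcal V1_{A'}f$ and using Lemma \ref{l:match},
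\[
\|\Omega_\tau\|\ge e^{-\tau(\lambda-\omega_0)d-o(d)}-Ke^{-c_0\omega^2d}.
\]

On the other hand, $e^{-t(X_i-W_i)^2}$ is a Gaussian average of the operators $e^{iz(X_i-W_i)}$. Each of these is a shift in momentum composed with a unitary map of the values. The Lie product formula therefore gives
\[
|\widehat\Omega_t|^2\le(1_{B'}\sigma)*\gamma_{c/4+2t}.
\]
Let $t\le\omega^2$. By (\ref{Phi}) and Gaussian concentration, $2\Phi/\delta\ge(\lambda-K\omega)d$ outside a set of mass $Ke^{-c_0\omega^2d}$ for the right-hand side. So (\ref{hardy}) gives
\[
-\partial_t\|\Omega_t\|^2\ge2(\lambda-K\omega)d\,\|\Omega_t\|^2-Kd\,e^{-c_0\omega^2d}.
\]
Choose $\omega$ with $K\omega<\omega_0/2$, and then $\tau\le\omega^2$ with $4\tau\lambda<c_0\omega^2$. The resulting upper bound on $\|\Omega_\tau\|$ contradicts the lower bound.
\end{proof}

\subsection{Profiles are Gaussian}

The following proposition is proved in Appendix \ref{app:rig}. In each dimension, let $X$ be a bounded random vector and $\F_0$ a $\sigma$-field. Let $\F_c$ be generated by $\F_0$ and $(tX+B_t)_{t\le c}$, where the Brownian motion is independent of $(X,\F_0)$. Denote by $\mu_c$, $\bar X_c$ and $\Sigma_c$ the conditional law, mean and covariance of $X$. Put $m(c)=\E\tr\Sigma_c$ and $q(c)=\E\,q(\mu_0,c)$.

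\begin{proposition}\label{p:rig}
Assume that $\int_a^b(m-q)=o(d)$ for all $0<a<b$. Then, whenever $0<2a<b$, there are times $t_0\in[a,2a]$ and $t_1<t_0$ such that $N=\E[\Sigma_{t_0}|\F_{t_1}]$ satisfies
\[
\int_{t_0}^b\Big|m(c)-\E\tr\frac N{1+(c-t_0)N}\Big|\,dc=o(d).
\]
\end{proposition}

The functions $c\mapsto d^{-1}\E\tr N(1+(c-t_0)N)^{-1}$ form a normal family on $\re c>2a$. By Lemma \ref{l:opt}, it follows that \emph{every profile is real-analytic on $(0,\infty)$}.

Under $\nu(\cdot|A)$, the variable $(\iota_1-s)/d$ is tight, by (\ref{star}). From now on, $\mu$ is a conditioning of $\nu(\cdot|A)$, on an event of probability at least $1/d$, that has a profile $\Lambda$. We claim that
\begin{equation}\label{ends}
\liminf_{c\to0}2c\Lambda'(c)\le\eta,\qquad\lim_{c\to\infty}2c\Lambda'(c)=1 .
\end{equation}
The first statement holds because (\ref{star}) gives $\Lambda(c)\ge\frac\eta2\ln c-K$.

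For the second, apply Proposition \ref{p:rig} with $a=\frac14$ and $b$ large. Let $\Pi$ be the spectral projection of $N$ on $[0,\delta]$, with $\delta<1$. Given $\F_{t_1}$, we have $|\Pi(X-\bar X_1)|^2\le2\delta d$ with probability at least $\frac12$. Also $|X-Y_1|^2\le2d$ with probability tending to one. On these two events, $X$ lies in the ellipsoid of Lemma \ref{l:thin} with $G=\Pi^\perp+\Pi/\delta$ and center $\Pi\bar X_1+\Pi^\perp Y_1$.

This ellipsoid depends only on $Y_1$ and on a Brownian bridge independent of $(X,Y_1)$, which we may freeze. So the lemma gives $\operatorname{rank}\Pi\le K_0d/(\eta\ln(1/\delta))$ with probability tending to one. Consequently, for $c>1$,
\[
1\ge2c\Lambda'(c)\ge\Big(1-\frac{K_0}{\eta\ln(1/\delta)}\Big)\frac{c\delta}{1+c\delta}.
\]
Let $c\to\infty$ and then $\delta\to0$.

\subsection{A nearly Gaussian conditional state}\label{s:gauss}

We now transfer this information from the branch $\mu$ to the state $f$. Choose a rational $c_1$ with $2c_1\Lambda'(c_1)\le2\eta$. Let $\mathbb Q$ be $\PP$ tilted by the density $(\mu*\gamma_{1/c_1}/\rho*\gamma_{1/c_1})(Y_{c_1})$, so that $\mathbb Q\le e^{o(d)}\PP$. Expectations in this subsection refer to $\mathbb Q$.

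For $c\le c_1$, the law of $Y_c$ is $\mu*\gamma_{1/c}$. So (\ref{conc}) gives
\begin{equation}\label{lab}
\iota_c(X)=s+d\Lambda(c)+o(d),\qquad j_c(Y_c)=s+d\Lambda(c)+o(d)
\end{equation}
in $\mathbb Q$-probability. The same holds for every rational $c$. Otherwise, conditioning the law of $X$ would produce a profile that equals $\Lambda$ on $(0,c_1]$ and differs from it elsewhere, contrary to analyticity.

Let $f_c$ be the normalization of $f\gamma_{1/c}^{1/2}(\cdot-Y_c)$. For $c\ge c_1$, $|f_c|^2$ is the law of $X$ given the observations between $c_1$ and $c$. Let $m(c)$ be the corresponding mean-square error. For rational $c_1\le c<c'$,
\[
\frac12\int_c^{c'}m=\E\ln\frac{|f_{c'}(X)|^2}{|f_c(X)|^2}=\E\,[j_{c'}(Y_{c'})-j_c(Y_c)]+o(d).
\]
The last step uses $\mathbb Q\le e^{o(d)}\PP$. By (\ref{ui}) and (\ref{lab}), $m(c)/d\to2\Lambda'(c)$ for $c>c_1$.

For $c\le c'$, put $\sigma_{c,c'}=|\hat f_c|^2*\gamma_{(c'-c)/4}$. Under $\PP$, this is the law of $\Xi_{c'}$ given $Y_c$, where $(Y_{c'},\Xi_{c'})$ has density $|W_f|^2$ for the window $\gamma_{1/c'}^{1/2}$. In particular it is a martingale in $c$. By Lemma \ref{l:match} and (\ref{lab}), $j'_c(\Xi_c)=s+d\Lambda(c)+o(d)$ in $\mathbb Q$-probability.

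For $c>c_1$, apply the second bound in (\ref{hardy}) to $w=\sigma_{c_1,c}$. The variable $\ln b_c(\Xi_c)-\ln(b_c*\gamma_{\delta/4})(\Xi_c+Z)$ is bounded by $K(d+\sqrt d|Z|)$, and $\Xi_c+Z$ has the law of $\Xi_{c+\delta}$. Using (\ref{kap}) and letting $\delta\to0$, we get
\begin{equation}\label{fish}
\tfrac14\E J(\sigma_{c_1,c})\ge2d\Lambda'(c)-o(d).
\end{equation}
The first bound in (\ref{hardy}), with $\Omega=\mathcal Vf_{c_1}$, gives $q(|f_{c_1}|^2,c-c_1)\ge\frac14J(\sigma_{c_1,c})$. So Proposition \ref{p:rig} applies to the process started at $c_1$.

By (\ref{ends}), we can choose a large rational $c_3$ with $c_3\ge3c_1+c_1/\eta$ and $2(c_3-3c_1)\Lambda'(c_3)\ge1-\eta$. The proposition gives a time $c_2\in[2c_1,3c_1]$, a $\sigma$-field $\mathcal G$ of earlier observations, and the matrix $N=\E[\operatorname{Cov}|f_{c_2}|^2\,|\,\mathcal G]$. Put $T=c_3-c_2$. By monotonicity in $c$,
\begin{equation}\label{N}
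c_1\E\tr N\le2\eta d+o(d),\qquad\E\tr\frac N{1+TN}=2d\Lambda'(c_3)+o(d).
\end{equation}

We next measure the momentum weakly. Let $y=Y_{c_2}$, draw $\xi$ from $\sigma_{c_2,c_3}$, and put
\[
g=\gamma_{1/c_2}^{1/2}(X-y),\qquad\tilde g=\gamma_{T/4}^{1/2}(P-\xi),\qquad\psi=\frac{\tilde ggf}{\|\tilde ggf\|}.
\]
Let $x_0,\xi_0$ and $\Sigma^X,\Sigma^P$ be the means and covariances of position and momentum in the state $\psi$. Put $M=N+1/T$. The measurement adds variance $1/T$ to the position, so $\E[\Sigma^X|\mathcal G]\le M$. Heisenberg's inequality and convexity of the inverse then give $\E[\Sigma^P|\mathcal G]\ge\frac14M^{-1}$.

Conversely, use the standard relation between mean-square error and Fisher information, the convexity of $J$, (\ref{fish}) and (\ref{N}):
\[
\E\tr\Sigma^P=\frac{Td}4-\frac{T^2}{16}\E J(\sigma_{c_2,c_3})\le\frac14\E\tr M^{-1}+o(d).
\]
So the nonnegative matrix $\E[\Sigma^P|\mathcal G]-\frac14M^{-1}$ has expected trace $o(d)$.

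Let $\tilde M$ be $M$ with its eigenvalues clipped to $[1/(\epsilon T),\epsilon/c_1]$. Consider the number operator
\[
\mathcal N=\tfrac14|\tilde M^{-1/2}(X-x_0)|^2+|\tilde M^{1/2}(P-\xi_0)|^2-\tfrac d2 .
\]
Only clipped eigenvalues contribute to $\tr(M\tilde M^{-1}+\tilde MM^{-1}-2)$. Hence, by (\ref{N}) and $\eta=\epsilon^2$,
\[
\E\langle\psi,\mathcal N\psi\rangle\le\frac1{4\epsilon}\E\tr\Big(c_1M+\frac1{1+TN}\Big)+o(d)\le\epsilon d+o(d).
\]

Translate $(x_0,\xi_0)$ to the origin, and change coordinates so that $\tilde M=\frac12I$ and $g,\tilde g$ are products. Up to constant factors,
\begin{equation}\label{gg}
g=\prod_je^{-\eta_jX_j^2+l_jX_j},\qquad\tilde g=\prod_je^{-\eta'_jP_j^2+l'_jP_j},\qquad0<\eta_j,\eta'_j\le2\epsilon .
\end{equation}
In the old coordinates, $\E|y-x_0|^2\le Kd/c_1$ and $\E|\xi-\xi_0|^2\le Td/4$. Therefore $\E(|l|^2+|l'|^2)\le K\epsilon d$, with $K$ absolute.

\subsection{The contradiction}\label{s:end}

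Let $\ell\le k/2$ be small and $1/p=(1+\ell)/2$. Let $f_+$ be the restriction of $f$ to $\{\rho\ge e^{-h-kd}\}$, and $\hat f_-$ the restriction of $\hat f$ to $\{\sigma\ge e^{-h'-kd}\}$. By (\ref{tail}),
\[
\|f_+\|_p\|\hat f_-\|_p\le Ke^{\ell(h+h')/2},\qquad\|f-f_\pm\|_2^2\le6e^{-k^2d}.
\]
Put $R_\pm=\tilde g^{1\mp\ell}g^{1\pm\ell}$ and $R=\tilde gg$, with $g,\tilde g$ normalized as originally defined.

For the window $\gamma^{1/p}$, with $\gamma$ Gaussian, $\|W_u\|_{L^p_y\widehat{L^p}}=\|u\|_p$ trivially, where $\widehat{L^p}$ means that the inverse transform is measured in $L^p$. For the window $\gamma^{1/p'}$, Minkowski's inequality and (\ref{beck}) give
\[
\|W_u\|_{L^{p'}_yL^p_\xi}\le\|W_u\|_{L^p_\xi L^{p'}_y}\le\|\hat u\|_p .
\]
Using these facts in position and in momentum, as functions of the outcome $(y,\xi)$,
\[
\big\|\,\|R_+f_+\|_p\big\|_{L^p_yL^{p'}_\xi}\le\|f_+\|_p,\qquad\big\|\,\|\widehat{R_-f_-}\|_p\big\|_{L^{p'}_yL^p_\xi}\le\|\hat f_-\|_p .
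\]

Under $\PP$, the outcome has density $\|Rf\|_2^2$. By H\"older's and Markov's inequalities, and since $\mathbb Q\le e^{o(d)}\PP$, some outcome satisfies
\begin{gather}
\|R_+f_+\|_p\|\widehat{R_-f_-}\|_p\le(e\pi)^{\ell d/2}e^{o(d)}\|Rf\|_2^2,\label{o1}\\
\|R(f-f_\pm)\|_2\le e^{-k^2d/4}\|Rf\|_2,\qquad\langle\psi,\mathcal N\psi\rangle+|l|^2+|l'|^2\le K\epsilon d .\label{o2}
\end{gather}
We work in the coordinates (\ref{gg}). The product in (\ref{o1}) is unaffected by the change of coordinates and by the constant factors, which cancel.

On the strip $|\re z|\le\ell$, put
\[
b(z)=\frac{(1+\ell^4)(1-z)}{1+\ell^4(1-z)} .
\]
Then $b(0)=1$, and both $\re b$ and $\re(1/b)$ lie in $[\ell^4/2,2\ell^{-4}]$. Let $G_z=\pi^{-d/4}e^{-\overline{b(z)}|x|^2/2}$, and let $G_z^\omega$ be its translate by $\omega\in\R^{2d}$ in phase space. The function $\Gamma(z)=\int\psi\,\overline{G_z^\omega}$ is bounded and holomorphic.

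We have $\langle Rf_\pm,G_z^\omega\rangle=\langle R_\pm f_\pm,G_z^\pm\rangle$, where $G_z^\pm=\tilde g^{-1\pm\ell}g^{\mp\ell}\tilde g\,G_z^\omega$. If $\epsilon$ is small in terms of $\ell$, then $G^\pm_z$ is a product of Gaussians. For each factor, the logarithm of the $L^{p'}$ norm, in position or in momentum, has a simple form. It is a smooth function of $(b,\eta_j,\eta'_j)$ plus a quadratic form in $(l_j,l'_j,\omega_j)$ with bounded coefficients; there is no linear term, by parity. So these norms exceed those of $G_z$ by a factor at most $e^{K_\ell(\epsilon d+|\omega|^2)}$.

Define $\Theta(t)$ by $\|G_{\ell+it}\|_{p'}\|\widehat G_{-\ell+it}\|_{p'}=e^{-d\Theta(t)}$. We bound $\Gamma(\pm\ell+it)$ by splitting $f=f_\pm+(f-f_\pm)$, and also by $\|G_{\pm\ell+it}\|_2$. With (\ref{o1}) and (\ref{o2}), this gives
\begin{multline*}
|\Gamma(\ell+it)\Gamma(-\ell+it)|\le(e\pi)^{\ell d/2}e^{-d\Theta(t)+K_\ell(\epsilon d+|\omega|^2)+o(d)}\\
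+2e^{-k^2d/4}\|G_{\ell+it}\|_2\|G_{-\ell+it}\|_2 .
\end{multline*}
The $L^2$ norms differ from the $L^{p'}$ norms by factors $e^{O(\ell\ln(1/\ell))d}$. So the second term is smaller than the first once $\ell$ is small in terms of $k$.

A direct computation gives
\[
\frac2\ell\,\Theta(t)=\ln\pi+\frac{1-\ell}{2\ell}\ln\frac{1+\ell}{1-\ell}+\frac12\ln\big((1+\ell)^2+t^2\big)+O\big(\ell^3(1+t^2)\big).
\]
The harmonic measure of the strip at $0$ gives each side half of the probability measure $dt/(2\ell\cosh(\pi t/2\ell))$, whose variance is $\ell^2$. The average of $2\Theta/\ell$ for this measure is
\[
\ln\pi+(1-\ell)\Big(1+\frac{\ell^2}3\Big)+\ell+O(\ell^3)=\ln e\pi+\frac{\ell^2}3+O(\ell^3).
\]
We now fix $\ell$ small. Subharmonicity of $\ln|\Gamma|$ yields, for all $\omega$,
\[
|\langle\psi,G_0^\omega\rangle|^2\le\exp\big(-\ell^3d/8+K_\ell(\epsilon d+|\omega|^2)\big).
\]

Finally, average over $\omega\sim\gamma_{\epsilon I}$. The right-hand side becomes at most $\exp(-\ell^3d/8+K_\ell\epsilon d)$. The left-hand side becomes the overlap of $\psi$ with a thermal state, and by Jensen's inequality and (\ref{o2}),
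\[
(1+\epsilon)^{-d}\Big\langle\psi,\Big(\frac\epsilon{1+\epsilon}\Big)^{\mathcal N}\psi\Big\rangle\ge e^{-K\epsilon\ln(1/\epsilon)d}.
\]
For $\epsilon$ small in terms of $\ell$, this is a contradiction. \qed

\section{Proof of Proposition \ref{p:rig}}\label{app:rig}

Matrix norms are Hilbert--Schmidt. We use the standard filtering identities: $\bar X_c$ is a martingale, its gradient with respect to $B_c$ is $\Sigma_c$, and $\E[\Sigma_c-\Sigma_{c'}|\F_c]=\E[\int_c^{c'}\Sigma_t^2dt\,|\F_c]$. In particular $-m'=\E|\Sigma_c|^2$ and $m(c)\le d/c$.

Fix a small $\varepsilon>0$. It suffices to bound the integral in the proposition by $K\sqrt\varepsilon\,d$, with $K$ depending only on $a,b$. A quantity is called \emph{small} if it can be made as small as we please, for fixed $\varepsilon$, by the choice of the scales below.

\subsection{The noise enters linearly}

For a matrix process $F$, let $\|F\|^2=d^{-1}\int w(t)\E|F(t)|^2dt$, where $w$ is a Lipschitz probability density supported in $[a,2a]$. Write $F\approx F'$ if $\|F-F'\|$ is small. Put
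\[
M_u(t)=\E[\Sigma_t|X,\F_{t-u}],\qquad N_u(t)=\E[\Sigma_t|\F_{t-u}].
\]
These are reverse martingales in $u$, with norms at most $K$. Shifting $t$ by $u'$ changes the squared norms that occur below by $O(u')$.

Take a long finite sequence of scales $\delta_{i+1}=\delta_i^{10}$, with $\delta_1$ small. By the pigeonhole principle, there is $i$ such that $M_u\approx M_{u'}$ and $N_u\approx N_{u'}$ for all $u,u'\in[\delta_{i+1},\delta_i]$. Put $U=\delta_i/2$ and $\delta=\delta_i^2$, and let $u\in[\delta^2,\delta]$.

By Gaussian integration by parts, $M_U(t)$ and $M_{U+u}(t+u)$ are the conditional expectations, given $(X,\F_{t-U})$, of $\bar X\otimes(B_t-B_{t-U})/U$, with $\bar X=\bar X_t$ and $\bar X=\bar X_{t+u}$ respectively. By Bessel's inequality, their difference has squared norm at most $Ku/U$. Conditioning gives the same for $N$. Thus
\[
M_U(t)\approx M_u(t+u),\qquad N_U(t)\approx N_u(t+u).
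\]
Up to small errors,
\[
\|M_U\|^2=\langle M_U,\Sigma\rangle\approx\langle M_u(\cdot+u),\Sigma\rangle=\langle N_u(\cdot+u),\Sigma\rangle\approx\langle N_U,\Sigma\rangle=\|N_U\|^2 .
\]
Since $N_U$ is a projection of $M_U$, we get $M_U\approx N_U$.

The Clark--Ocone formula reads
\[
\bar X_{t+u}-\E[\bar X_{t+u}|X,\F_t]=\int_t^{t+u}M_{t+u-t'}(t+u)\,dB_{t'} .
\]
The last $\delta_{i+1}$ units of time contribute a small fraction of $ud$ to the averaged variance. Elsewhere the integrand is $\approx N_U(t)$.

By Markov's inequality, we can therefore choose $t_0\in[a,2a]$ as follows. With $t_1=t_0-U$ and $N=N_U(t_0)$, we have $\E|N|^2\le Kd$. Moreover, on average over $u\in[\delta^2,\delta]$:
\begin{enumerate}
\item[(i)] $(ud)^{-1}\E\big|\bar X_{t_0+u}-\E[\bar X_{t_0+u}|X,\F_{t_0}]-N(B_{t_0+u}-B_{t_0})\big|^2$ is small;
\item[(ii)] $u^{-1}(m(t_0)-m(t_0+u))\le Kd$;
\item[(iii)] $u^{-1}(m-q)(t_0+u)=o(d)$.
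\end{enumerate}

\subsection{Entropy of a weak ensemble}

By rounding $X$ to a fine grid, we may assume that it takes finitely many values $x_j$. For fixed $d$, this changes the quantities above arbitrarily little. For $q$, this holds because the optimal $W_i$ has norm at most $\sup|X_i|$.

For a law $\mu$ and $u>0$, let $S(\mu,u)$ be the von Neumann entropy of the matrix
\[
\varrho_{jl}=\sqrt{\mu(x_j)\mu(x_l)}\,e^{-u|x_j-x_l|^2/8}.
\]
Let $p_j$ be its eigenvalues. For a unit vector $v$, let $X^v$ be multiplication by $v\cdot(x-\E_\mu X)$, written in an eigenbasis of $\varrho$. Define a measure on $(0,1]$ by
\[
\mathfrak m_v=\sum_{j,l}\frac{p_j+p_l}2|X^v_{jl}|^2\,\delta_{\lambda_{jl}},\qquad\lambda_{jl}=\frac{4p_jp_l}{(p_j+p_l)^2}.
\]
Its mass is the variance $m_v$ of $v\cdot X$. Write $\zeta=\sqrt{1-\lambda}$.

We have $\partial_u\varrho=-\frac18\sum_v[X^v,[X^v,\varrho]]$, where $v$ runs over an orthonormal basis. Along the filtration,
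\[
d\varrho=\tfrac12\sum_v(X^v\varrho+\varrho X^v)\,d\tilde B^v+\partial_u\varrho\,dc,
\]
where $\tilde B$ is the innovation Brownian motion. The second derivative of the entropy in a direction $Z$ is $-\sum|Z_{jl}|^2(\ln p_j-\ln p_l)/(p_j-p_l)$. So It\^o's formula gives
\begin{align}
\partial_uS&=\frac12\sum_v\int\zeta\artanh\zeta\,d\mathfrak m_v,\label{S1}\\
\partial_c\,\E S(\mu_c,u)&=-\frac12\,\E\sum_v\int\lambda\frac{\artanh\zeta}\zeta\,d\mathfrak m_v .\label{S2}
\end{align}

To interpret $\mathfrak m_v$, consider $\Omega=\sum_j\sqrt{\mu(x_j)}\,|j\rangle\otimes e_{x_j}$, where $e_x=\gamma_{1/u}^{1/2}(\cdot-x)$. Let $\mathcal A_1$ and $\mathcal A_2$ be the real subspaces obtained by applying to $\Omega$ self-adjoint operators on the first and on the second factor. In a Schmidt basis they decompose according to the pairs $\{j,l\}$, with angles of cosine $\sqrt{\lambda_{jl}}$. So the projection of $X^v\Omega$ onto $\mathcal A_2$ has squared norm $G_v=\int\lambda\,d\mathfrak m_v$. Its squared distance to $\mathcal A_1$ is $D_v=\int\lambda(1-\lambda)\,d\mathfrak m_v$. In particular $q(\mu,u)=\sum_v(m_v-G_v)$.

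Take $\mu=\mu_c$, and let $g_v=\E[(v\cdot(\bar X_{c+u}-\bar X_c))^2|\F_c]$. Functions of the new observation lie in $\mathcal A_2$, and functions of $X$ lie in $\mathcal A_1$. By Pythagoras' theorem and the triangle inequality,
\begin{equation}\label{D}
G_v\ge g_v,\qquad\sqrt{D_v}\le\E\big[\operatorname{Var}(v\cdot\bar X_{c+u}|X,\F_c)\,\big|\,\F_c\big]^{1/2}+\sqrt{G_v-g_v}.
\end{equation}
Observing up to time $c$ and then using a quantum estimator is a particular quantum estimator at time $c+u$. Hence
\begin{equation}\label{G}
\E\sum_v(G_v-g_v)\le(m-q)(c+u).
\end{equation}

\subsection{A decreasing quantity}

Let $v$ run over an eigenbasis of $N$, with eigenvalues $N_v$. Let $\varsigma_v(t_0)$ be $N_v$ clipped to $[\varepsilon,1/\varepsilon]$. Put
\[
\varsigma_v(c)=\frac{\varsigma_v(t_0)}{1+(c-t_0)\varsigma_v(t_0)},\qquad\beta_v(c)=\ln\frac4{\delta\varsigma_v(c)},
\]
\[
\mathcal R(c)=\E\sum_v\Big[\frac{\beta_v(c)}\delta\int_c^{c+\delta}v\cdot\Sigma_tv\,dt+\varsigma_v(c)\Big]-\frac4\delta\,\E S(\mu_c,\delta).
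\]
Below, $\mathrm{err}$ denotes a small multiple of $d$ plus $o(d)$. We need two elementary inequalities, valid for all $\lambda\in(0,1]$ when $\lambda_0$ is small:
\begin{align}
2\zeta\artanh\zeta&\ge\ln\frac4{\lambda_0}+1-\frac{\lambda(1-\lambda)}{\lambda_0}-\frac\lambda{\lambda_0^{3/4}}-K\lambda_0^{1/5},\label{e1}\\
2\lambda\frac{\artanh\zeta}\zeta&\le\lambda\Big(\ln\frac4{\lambda_0}-1\Big)+\lambda_0+K\lambda_0^{3/2}.\label{e2}
\end{align}
Both follow from $2\artanh\zeta=\ln(4/\lambda)+O(\lambda)$ and the tangent bound for the logarithm at $\lambda_0$. For (\ref{e1}), the right-hand side is negative when $\lambda\ge\lambda_0^{1/4}$. For (\ref{e2}), the error is $O(\lambda^{3/2})$, and it is absorbed by $\lambda\ln(\lambda_0/\lambda)$ when $\lambda\ge K\lambda_0$.

{\it Initial value.} Integrate (\ref{S1}) over $u\in[\delta^2,\delta]$, using (\ref{e1}) with $\lambda_0=u\varsigma_v(t_0)$. By (\ref{D}), (\ref{G}) and (i)--(iii), we may replace $D_v/u$ by $N_v^2$ and drop the term $G_v\lambda_0^{-3/4}$. Since $\E[m_v|\F_{t_1}]=N_v$,
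\[
\frac4\delta\,\E S(\mu_{t_0},\delta)\ge\E\sum_v\Big[N_v(\beta_v+2)-\frac{N_v^2}{\varsigma_v}\Big]-\mathrm{err}.
\]
Therefore
\[
\mathcal R(t_0)\le\E\sum_v\frac{(N_v-\varsigma_v)^2}{\varsigma_v}+\mathrm{err}\le K\varepsilon d+\mathrm{err}.
\]

{\it Derivative.} We have $\beta_v'=\varsigma_v$ and $\varsigma_v'=-\varsigma_v^2$. Use (\ref{S2}), (\ref{e2}) with $\lambda_0=\delta\varsigma_v(c)$, and (\ref{G}) with $u=\delta$. The terms containing $\beta_v$ cancel up to (\ref{G}), and after integration in $c$ we obtain, for $b'\in[b,b+1]$,
\[
\mathcal R(b')-\mathcal R(t_0)\le\int_{t_0}^{b'}\E\sum_v\Big[-\frac{g_v}\delta+2\varsigma_vm_v-\varsigma_v^2\Big]dc+\mathrm{err}.
\]
Now $\E\sum_vg_v=\int_c^{c+\delta}\E|\Sigma_t|^2dt$. So, with $\varsigma(c)=\sum_v\varsigma_v(c)\,v\otimes v$,
\[
\mathcal R(b')\le\mathcal R(t_0)-\int_{t_0+\delta}^{b'}\E|\Sigma_c-\varsigma(c)|^2dc+\mathrm{err}.
\]

{\it Final value.} The matrix $\varrho$ has the same nonzero spectrum as the mixture of coherent states with amplitudes $\sqrt\delta\,(X-\bar X_c)/2$. In mode $v$, this mixture has mean photon number $\delta m_v/4$. Its relative entropy with respect to the thermal state with means $\delta\varsigma_v/4$ is nonnegative, which gives
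\[
\frac4\delta S\le\sum_v\Big[\beta_vm_v+\varsigma_v+\frac\delta4\varsigma_vm_v\Big].
\]
Choose $b'$ with $m(b')-m(b'+\delta)\le\delta d/b$. Then $\mathcal R(b')\ge-\mathrm{err}$.

Altogether,
\[
\int_{t_0+\delta}^b\E|\Sigma_c-\varsigma(c)|^2dc\le K\varepsilon d+\mathrm{err}.
\]
Take traces. Removing the clipping costs at most $\E\sum_v|N_v-\varsigma_v(t_0)|\le K\varepsilon d$, and the interval $[t_0,t_0+\delta]$ contributes at most $K\delta d$. This proves the proposition. \qed

\section{Proof of Result \ref{r4}}\label{app:out}

The lower bound is that of \cite{ZPV}, and $B^*$ is symmetric in its indices. It remains to give examples.

Let $\alpha>1$ and $r'=2\alpha$. Take $\widehat\Psi$ to be a normalized indicator of the ball $\mathcal D=\{|\xi|^2\le d/r'\}$, and let $G=\widehat G=e^{-|\cdot|^2/2}$. By Stirling's formula, $|\mathcal D|^{1/r'}e^{-d/2r'}=e^{-o(d)}\|\widehat G\|_{r'}$. Hence
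\[
\|\Psi\|_{r'}\ge\frac{\langle\widehat\Psi,\widehat G\rangle}{\|G\|_r}\ge e^{-o(d)}\A_\vartheta^d\|\widehat\Psi\|_r .
\]
So $N_\alpha(X)N_{\tilde\alpha}(P)\to B(\alpha)$ as $d\to\infty$. For this state, $N_\beta(P)$ does not depend on $\beta$.

Let $\alpha=1$. Take $\widehat\Psi$ to be the first Dirichlet eigenfunction of the unit ball, whose eigenvalue $\E|X|^2$ is $(1+o(1))d^2/4$. Then $N_1(X)\le(1+o(1))(\pi ed/2)^{1/2}$ and $N_\beta(P)\le(2\pi e/d)^{1/2}$. The product of these two bounds tends to $e\pi$. \qed

\end{document}
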